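# Sign Completion with Arbitrary Features: Application to Multi-Label Learning at Fixed Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

The exact recovery theory of matrix completion with side information uses real-valued entries, whereas multi-label learning reveals only signs. With $d$ arbitrary features and $m$ labels, the standard efficient method learns each label separately from about $dm$ observed entries in total. We show that shared low-rank structure saves a factor of nearly $\min(\sqrt m,d)$ at every fixed rank and accuracy. Suppose that the labels are linear classifiers with a weight matrix of rank $r$, and that entries are sampled uniformly. We give a polynomial-time algorithm with expected error at most $\epsilon$ from $(2r/\epsilon)^{O(r^2)}\big(m+d\sqrt m\ln^2(2dm)\big)$ entries. It needs no margin, no incoherence and no assumption on the feature distribution. We also prove a lower bound for low-degree tests that see only the sampled instances. It is evidence that, for $m\le d$, efficient learners need about $dm^{1/3}$ entries even at rank one.

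## 1 Introduction

Matrix completion with side information recovers a low-rank matrix whose columns lie in the span of known features. Xu, Jin and Zhou [1] proved that, under incoherence conditions, the number of entries needed is governed by the number of features, and depends only logarithmically on the number of instances. Their motivating application was multi-label learning with incomplete labels. Their baselines included Binary Relevance (**BR**), which trains one classifier per label.

Their theorem covers this application only if the $\pm1$ labels are *exactly* linear functions of the features. For linear classifiers, the label matrix is instead the *sign* of a low-rank matrix. This causes two difficulties:

- *The structure is hidden.* The sign matrix can have full rank, and its columns can be nearly orthogonal to all the features.
- *The margin can be arbitrarily small.* Linear programming handles this for one label, so BR needs only about $d$ entries per label. Guarantees for trace norm methods deteriorate with the margin.

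Can an efficient algorithm use the dependence among labels to beat BR, while assuming no more about the features than BR does?

We prove that it can at every fixed rank. For fixed rank and accuracy, $O(m+d\sqrt m\ln^2(2dm))$ uniformly sampled entries suffice. To our knowledge, this is the first polynomial-time improvement over BR for arbitrary features without a margin. Information-theoretically, about $d+m$ entries would suffice. Our lower bound for low-degree tests suggests that efficient learners using only the sampled instances cannot reach that rate.

Section 2 discusses earlier work. Section 3 states the results, Section 4 gives the algorithm, and Section 5 concludes. The proofs are in the supplementary material.

## 2 Related work

**Matrix Completion** The theory with side information was developed in [1, 3], sharpened in [2], and extended to faster algorithms and inexact features in [4, 5]. Without side information, [6] completes most rows and columns with no incoherence assumption. All these methods use the values of the entries. For signs, [7] gives generalization bounds in terms of rank, without an efficient algorithm. One-bit completion [8] is efficient, but relies on bounded entries and random dithering.

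**Multi-label Learning** Low-rank models with missing labels were analyzed under norm constraints in [9]. Efficient learning of halfspaces in a shared subspace was studied for log-concave features in [10]. Distribution-free bounds for shared representations appear in [11], but they do not give polynomial-time learners for our problem.

**Techniques** Rescaling the data and removing the part already understood is a standard approach to noisy halfspaces [13, 14], and we use Forster's rescaling [12]. Our use of small leverage scores to control errors relative to the $\ell_1$ norm is in the spirit of [15].

To reuse one sample through $d$ adaptive steps, we borrow three ideas from differential privacy: updating a synthetic answer only when it is wrong [16], retiring individuals whose budget is spent [17, 18], and deducing generalization from privacy [19, 20]. We prove the versions needed here. The outer loop is an energy increment argument, as in [21]. The lower bound adapts the planted sparse vector model [24] and the low-degree method [25].

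## 3 Sign Completion with Side Information

### 3.1 Completion from Signs

Let $\mathcal D$ be an unknown distribution of instances $x\in\mathbb R^d$, and let $T_j(x)\in\{\pm1\}$ be the $j$th label of $x$.

**Assumption A**: $T_j(x)=\mathrm{sign}(z_j^\top x)$, where $Z=(z_1,\dots,z_m)$ has rank at most $r$ and $\mathrm{sign}(0)=1$.

An *observed entry* is a triple $(x,j,t)$. Here $x\sim\mathcal D$, the index $j$ is uniform on $\{1,\dots,m\}$ and independent of $x$, and $t$ is $T_j(x)$ flipped independently with a known probability $\tau\in[0,1/3]$. Different entries are independent. For algorithmic statements, the inputs are rational.

### 3.2 Theoretical Results

**Theorem 1.** *There are an absolute constant $C$ and a randomized algorithm with the following property. Let $0<\epsilon\le1/2$, let $\mathcal D$ be arbitrary, and suppose Assumption **A** holds. Given $r,\epsilon,\tau$, a new instance $x\sim\mathcal D$ and*
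$$N\ge(2r/\epsilon)^{Cr^2}\left(m+d\sqrt m\,\ln^2(2dm)\right)$$
*observed entries, the algorithm predicts the $m$ labels of $x$ with an expected fraction of mistakes at most $\epsilon$. Its running time is polynomial in $N$ and the bit length of the input.*

A learner can distinguish its data from randomly labeled data by testing on held-out entries. The next theorem limits low-degree methods for this easier task. Let $\mathbb Q$ be the law of $N$ independent triples in which $x$ is standard Gaussian, $j$ and $t$ are uniform, and all three are independent.

**Theorem 2.** *Let $\ell\ge1$ and $d\ge1296\,\ell m^{1/3}$. There is a random pair $(\mathcal D,Z)$, with $\mathcal D$ isotropic and $Z$ of rank one, for which the law $\mathbb P$ of $N$ noiseless observed entries satisfies*
$$(\mathbb E_{\mathbb P}f)^2\le\exp\left(\frac{1100\,N\ell^{3/2}}{d\,m^{1/3}}\right)\mathbb E_{\mathbb Q}f^2 .$$
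*Here $f$ is any polynomial of degree at most $\ell$ in the $N$ instances, with coefficients depending arbitrarily on the indices and signs.*

Theorem 2 is evidence of hardness and does not cover all algorithms. It also does not cover learners given many additional unlabeled instances.

### 3.3 Application to Multi-Label Learning

In the transductive setting of [1], we know a feature matrix $A$ with $d$ columns and wish to complete $T=\mathrm{sign}(AZ)$. Take $\mathcal D$ uniform on the rows of $A$, and apply Theorem 1 to each row. Then $N$ entries, sampled uniformly with replacement, give a completion whose expected fraction of mistakes is at most $\epsilon$. This holds for every $A$, and $N$ does not depend on the number of rows.

For fixed $r$ and $\epsilon$, the cost per label is $O(1+d\ln^2(2dm)/\sqrt m)$. It is constant once $m\ge d^2\ln^4(2d)$.

## 4 The Algorithm

**Idea** After rescaling, some linear function of the features correlates with the labels, although it may live on only a $1/d$ fraction of the instances. About $\sqrt m$ observations fall there. By the birthday paradox, this is enough to detect the correlation. It also gives a weak estimate of a direction in label space, which we call a *reference*. We use references to peel off instances, and acquire a new one whenever peeling gets stuck. Low rank bounds the number of references.

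**Notation** The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the inner product and norm *averaged* over coordinates. The norms $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are unnormalized, and the last is entrywise for matrices. We write $T_j$ for column $j$ of the label matrix, and $R_i,Y_i,K_i$ for rows of the other matrices.

**The pool** Insert the new instance at a uniformly random position among the $N$ sampled instances. This gives a pool $x_1,\dots,x_n$, with $n=N+1$ and label matrix $T\in\{\pm1\}^{n\times m}$. For now, imagine that every row carries a hidden observation $(j_i,t_i)$.

By appending a constant feature and increasing $d,r$ by one, we may assume that all $z_j^\top x_i$ are nonzero. Indeed, give that feature a sufficiently small positive weight. We may also take $Z$ rational, by perturbing its factors.

A *batch* opens each closed row independently with probability $p$ and reveals its observation. Given a block $I\times J$ and offsets $H_i\in[-1,1]$, define on that block
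$$R_{ij}=T_{ij}-H_i,\qquad Y_{ij}=\frac mp\Big(\frac{t_i}{1-2\tau}-H_i\Big)\mathbf 1\{\text{this batch opens }i,\ j_i=j\}.$$
Conditionally on the past, the rows of $Y$ are independent, and $\mathbb EY$ is $R$ with the previously opened rows set to zero.

We use two known results.

**Lemma 1** (Forster decomposition [13]). *Given nonzero rational vectors $x_i\in\mathbb R^d$, $i\in S$, a deterministic polynomial-time algorithm finds a nonempty $S'\subseteq S$, a linear bijection $F:\mathrm{span}\{x_i:i\in S'\}\to\mathbb R^k$ and numbers $a_i>0$ such that $\tilde x_i=a_iFx_i$ satisfy*
$$\|\tilde x_i\|_2\le1,\qquad\sum_{i\in S'}\tilde x_i\tilde x_i^\top\succeq\frac{|S|}{2d}I_k .$$

Put $a_i=0$ outside $S'$, and let $K(S)$ be the orthogonal projection onto $\{(a_iu^\top x_i)_i:u\in\mathbb R^d\}$. Its diagonal entries are at most $2d/|S|$. Hence $\|K_i\|_\infty$ and $\|K_i\|_2^2$ are at most $2d/|S|$.

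**Lemma 2** (Haussler [22]). *For $0<t\le1$, a set of sign vectors of VC dimension at most $r$ has a $t$-cover in $\|\cdot\|$ of size at most $\mathcal N(t)=(16/t)^{2r}$.*

This applies to the rows, and to the columns, of every submatrix of $T$.

**Parameters** For a sufficiently small absolute constant $c>0$, set
$$\gamma=\frac{\epsilon}{2r^2},\quad D=\Big\lceil\frac{200(1+\mathcal N(\gamma^2/6))}{\gamma^4}\Big\rceil,\quad\theta=\frac1{7D},\quad\delta=\frac c{D^2},\quad\eta=\frac{\epsilon\delta}3,$$
$$\kappa=\frac{\epsilon}{\mathcal N(\eta/4)},\quad\zeta=\delta\kappa\eta^2,\quad Q=\Big\lceil\frac1{\kappa\eta^2}\Big\rceil+1,\quad p=\frac{\zeta}{10DQ},\quad L=\lceil20\ln n\rceil .$$
Apart from $L$, these numbers and their reciprocals are $(2r/\epsilon)^{O(r^2)}$.

---

**Algorithm 1 (Completion).** Start with the subspace $\Phi=\{0\}\subset\mathbb R^n$ and run at most $Q$ rounds.

1. Draw a batch $Y$ for the whole matrix with $H=0$. Put $\hat T=\Pi Y$, where $\Pi$ projects onto $\Phi$.
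2. Look for a column $H$ of $\hat T$ for which
$$I=\{i:|H_i|\le1-\epsilon\},\qquad J=\{j:\|\hat T_j-H\|\le\eta\}$$
satisfy $|I|\ge\epsilon n$ and $|J|\ge\kappa m$. If there is none, output $\mathrm{sign}(\hat T)$.
3. Run Algorithm 2 on $(I,J,H)$. Extend the returned vectors by zero and add them to $\Phi$.

---

**Algorithm 2 (One block).** Put $\alpha=4d/|I|$. Start with an empty list of references $g_s\in\mathbb R^J$ and run at most $D$ stages.

1. *Peel.* Let $S$ be the closed rows of $I$. Then draw a batch $Y$, keeping the rows it opens in $S$. Put $y_s=(\langle Y_i,g_s\rangle)_{i\in I}$ and $h_s=0$, and give every row load $0$. While $|S|\ge|I|/2$ and fewer than $d$ updates have been made:
   - Put $K=K(S)$. Go through all $(i,s,\sigma)$ with $\sigma=\pm1$ in a fixed order. For each, compute the score $\phi=\sigma K_i^\top(y_s-h_s)$ and toss a coin whose log-odds of heads are $L(\phi-2\theta)/\theta$. Stop at the first head.
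   - If there is no head, the stage is *stuck*. Go to step 2.
   - Otherwise make an *update*. Add $\sigma(\theta/\alpha)K_i$ to $h_s$, and add $K_{ik}^2$ to the load of each row $k$. Remove from $S$ every row $k$ with load above $2\alpha^2$ or with $|h_{s,k}|>\theta$.

   If the loop ends without getting stuck, return the vectors $b_s=h_s/(2\theta|I|)$.

2. *Search.* Draw batches $Y'$ and $Y''$. Let the diagonal matrices $P',P''$ indicate the rows closed just before each. Let $\Omega$ be the set of rows opened by $Y,Y',Y''$. Find $G\succeq0$ and $E$ with
$$G_{ii}\le5,\qquad\|E\|_\infty\le5\delta,\qquad K\big(Y'Y''^\top/|J|-P'GP''-E\big)K=0.\tag{1}$$
Using one linear program per row, maximize $\|Gw\|_\infty$ over
$$\mathcal W=\{w:Kw=w,\ \|w\|_1\le1,\ \|w_\Omega\|_1\le6\delta,\ |\langle Y'^\top w,g_s\rangle|\le5\theta\text{ for all }s\}.$$

3. *New reference.* Draw a batch $Y'''$. For the maximizer $w$, round the entries of $Y'''^\top w$ toward zero to multiples of $\delta$, and append the result to the list.

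---

If (1) is not solved, or the rounds or stages run out, the algorithm outputs arbitrary labels.

## 5 Conclusion

At every fixed rank and accuracy, binary labels with arbitrary features can be predicted in polynomial time from $O(m+d\sqrt m\ln^2(2dm))$ uniformly sampled entries. Two gaps remain. The factor $(2r/\epsilon)^{O(r^2)}$ makes the algorithm impractical, and we do not know whether it can be made polynomial. Also, the exponent of $m$ is $1/2$ in Theorem 1 but $1/3$ in Theorem 2.

---

# Supplementary Material

## 1 Proof of Theorem 1

We first give deterministic conditions under which the algorithm succeeds (Lemmas 3–5). We then show that they hold with high probability (Lemmas 6–8). Throughout, the pool is fixed.

In a call to Algorithm 2, put
$$q=p|J|/m,\qquad\nu=\alpha L/q,\qquad\Lambda=C_1(1+\nu m),$$
where $C_1$ is a large absolute constant, chosen before $c$. Since $|I|q\ge\epsilon\kappa pn$, the bound on $N$ gives
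$$\nu\sqrt m\,L\le\delta^4,\qquad\text{and hence}\qquad\nu\Lambda L\le2C_1\delta^4.\tag{2}$$

Call $a\in\mathbb R^I$ *flat* if $\|a\|_\infty\le\alpha$ and $\|a\|_2^2\le\alpha$. Every $K_i$ is flat. So is every $w$ with $Kw=w$ and $\|w\|_1\le1$, because $w=\sum_iw_iK_i$.

Call $g\in\mathbb R^J$ *tame* if $\|g\|_\infty\le\Lambda$ and $\|g\|^2\le\Lambda$. The rows of $R$ are tame, because $|R_{ij}|\le2$.

### 1.1 Deterministic Conditions for Success

**Lemma 3.** *For every nonempty $S\subseteq I$, there is $w^*$ in the range of $K(S)$ with $\|w^*\|_1=1$ and $\|R^\top w^*\|\ge\gamma$.*

*Proof.* Apply Lemma 1 to the vectors $z_j$, $j\in J$, inside their span. We obtain vectors $v_j\in\mathbb R^k$ with $k\le r$, set to zero outside the selected subset, such that
$$\|v_j\|_2\le1,\qquad\frac1{|J|}\sum_jv_jv_j^\top\succeq\frac{I_k}{2r}.$$
There is a linear map $U$ such that $(Ux)^\top v_j$ is a positive multiple of $z_j^\top x$ for every selected $j$.

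Put $u_i=a_iUx_i$, using the weights $a_i$ that define $K(S)$. Then $u_i\ne0$ for $i\in S'$. Since $R_{ij}T_{ij}\ge\epsilon$, each such $i$ satisfies
$$\frac1{|J|}\sum_jR_{ij}u_i^\top v_j\ge\frac\epsilon{|J|}\sum_j|u_i^\top v_j|\ge\frac\epsilon{|J|}\sum_j\frac{(u_i^\top v_j)^2}{\|u_i\|_2}\ge\frac{\epsilon\|u_i\|_2}{2r}\ge\gamma\|u_i\|_1.$$
Let $u^{(l)}$ and $v^{(l)}$ collect the $l$th coordinates. Summing over $i$ gives
$$\sum_l\langle R^\top u^{(l)},v^{(l)}\rangle\ge\gamma\sum_l\|u^{(l)}\|_1>0.$$
As $\|v^{(l)}\|\le1$, some nonzero $u^{(l)}$ has $\|R^\top u^{(l)}\|\ge\gamma\|u^{(l)}\|_1$. It lies in the range of $K(S)$, and we normalize it. $\square$

Fix one such $w^*$ for each $S$. In a stuck stage, $w^*$ refers to the final $S$. Write $\xi'=Y'-P'R$, $\xi''=Y''-P''R$ and
$$E_0=\big(K\xi'R^\top P''+P'R\xi''^\top K+K\xi'\xi''^\top K\big)/|J|.$$
The conditions are as follows.

**A1** At most $\zeta n$ rows are ever opened. In every round, $\frac1m\sum_j\|\hat T_j-\Pi T_j\|^2\le4\zeta$.

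**A2** In every stuck stage:

- (i) $|\langle\xi'^\top K_i,g_s\rangle|\le\delta$ for all $i$ and all earlier references $g_s$, and $\|E_0\|_\infty\le3\delta$.
- (ii) Each of $Y',Y''$ opens rows carrying at most $2\delta$ of the $\ell_1$ mass of $w^*$.
- (iii) The new reference $g$ is tame, $\|g\|_1\le5|J|$, and $|\langle R_k,g-R^\top w\rangle|\le30\delta$ for every row $k$.

**A3** In step 1 of every stage:

- (i) Every head has score at least $\theta$, and every tail has score at most $3\theta$.
- (ii) For every $s$, $|b^\top y_s-\langle R^\top b,g_s\rangle|\le\delta$. Here $b=w^*$ if the stage is stuck, and $b=b_s$ otherwise.
- (iii) If the stage is stuck, $Y$ opens rows carrying at most $2\delta$ of the $\ell_1$ mass of $w^*$.

**Lemma 4.** *Under **A1**–**A3**, every call to Algorithm 2 returns a list containing a vector $b$ with $\|b\|_\infty\le1/|I|$ and $\|R^\top b\|\ge\delta$.*

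*Proof.* Let $w_s$ be the vector that produced $g_s$, and put $c_s=R^\top w_s$. Then $\|c_s\|\le2$.

*A stuck stage produces a new direction.* All coins in the last pass are tails, so $|K_i^\top(y_s-h_s)|\le3\theta$ for all $i,s$. Also $|h_{s,k}|\le\theta$ on $S$. Since $w^*=\sum_iw_i^*K_i$, condition **A3** gives
$$|\langle R^\top w^*,g_s\rangle|\le4\theta+\delta.$$
By **A2**, $|\langle R_i,g_s\rangle|\le10$. So every $w$ meeting the first three constraints of $\mathcal W$ satisfies
$$|\langle(Y'-R)^\top w,g_s\rangle|\le\delta+10\cdot6\delta.$$
The vector $w^*$ meets those constraints by **A2**(ii) and **A3**(iii). Hence $w^*\in\mathcal W$. Moreover, every $w\in\mathcal W$ satisfies
$$|\langle R^\top w,c_s\rangle|\le5\theta+61\delta+30\delta\le7\theta.\tag{3}$$

Put $\Gamma=RR^\top/|J|$. The pair $(\Gamma,E_0)$ satisfies (1). Compare it with the computed pair $(G,E)$. For $w\in\mathcal W$,
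$$|w^\top P'(G-\Gamma)P''w|\le8\delta.$$
Deleting $P'$ and $P''$ changes the left side by at most $9\cdot12\delta$, since $\|G-\Gamma\|_\infty\le9$. Thus
$$\big|w^\top Gw-\|R^\top w\|^2\big|\le120\delta\qquad(w\in\mathcal W).$$
For the maximizer $w$, the Cauchy–Schwarz inequality for $G$ now gives
$$\sqrt{5\,w^\top Gw}\ge\|Gw\|_\infty\ge\|Gw^*\|_\infty\ge w^{*\top}Gw^*\ge\gamma^2-120\delta.$$
Therefore $\|R^\top w\|^2\ge\gamma^4/5-170\delta\ge\gamma^4/9$.

*Not all $D$ stages are stuck.* Otherwise we obtain $c_1,\dots,c_D$ with norms at least $\gamma^2/3$. By (3), their Gram matrix has spectral norm at most $4+7\theta D=5$.

Let $\mathcal E$ be spanned by the all-ones vector and a $(\gamma^2/6)$-cover of the rows of $T$ restricted to $J$. Every row of $R$ is within $\gamma^2/6$ of $\mathcal E$, and so is every $c_s$. The projection of each $c_s$ onto $\mathcal E$ therefore has norm at least $\gamma^2/6$. Summing their squares,
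$$D\gamma^4/36\le5\dim\mathcal E\le5\big(1+\mathcal N(\gamma^2/6)\big).$$
This contradicts the choice of $D$.

*A stage that is not stuck succeeds.* Consider the potential
$$\Psi=\sum_s\big(2h_s^\top y_s-\|h_s\|_2^2\big).$$
By **A3**(i), each update raises it by at least $2\theta^2/\alpha-\theta^2/\alpha=\theta^2/\alpha$. So $\Psi\ge0$ always, and $\Psi\ge\theta^2|I|/4$ after $d$ updates.

Suppose instead that the loop ends with $|S|<|I|/2$. At most $\zeta n\le|I|/8$ rows were missing from $S$ at the start. The total load is at most $d\alpha=\alpha^2|I|/4$, so at most $|I|/8$ rows left because of their load. At least $|I|/4$ rows therefore have some $|h_{s,k}|>\theta$, and $\sum_s\|h_s\|_2^2\ge\theta^2|I|/4$.

In both cases $\sum_sh_s^\top y_s\ge\theta^2|I|/8$, so some $s$ has $b_s^\top y_s\ge\theta/(16D)$. An update changes only rows in $S$, each by at most $\theta$. Hence $\|h_s\|_\infty\le2\theta$ and $\|b_s\|_\infty\le1/|I|$. By **A3**(ii) and **A2**(iii),
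$$2\|R^\top b_s\|\ge\langle R^\top b_s,c_s\rangle\ge\frac{\theta}{16D}-31\delta\ge2\delta.\qquad\square$$

**Lemma 5.** *Under **A1**–**A3**, Algorithm 1 outputs a matrix that differs from $T$ in at most $7\epsilon nm$ entries.*

*Proof.* Consider a round that calls Algorithm 2. Take $b$ from Lemma 4 and put $f=|I|b\in\mathbb R^n$, so $\|f\|\le1$. Over $j\in J$, the root mean square of $\langle f,T_j-H\rangle$ is at least $\epsilon\delta=3\eta$. That of $\|H-\Pi T_j\|$ is at most $\eta+\sqrt{4\zeta/\kappa}\le2\eta$. So that of $\langle f,T_j-\Pi T_j\rangle$ is at least $\eta$.

Adding $f$ to $\Phi$ thus raises $\frac1m\sum_j\|\Pi T_j\|^2$ by at least $\kappa\eta^2$. This quantity is at most 1, so the algorithm stops in step 2 within $Q$ rounds.

In the last round, call $j$ *good* if $\|\hat T_j-\Pi T_j\|\le\eta/4$. At most $64\zeta m/\eta^2\le\epsilon m$ columns are not good. Group the columns of $T$ by an $(\eta/4)$-cover. The groups with fewer than $\kappa m$ good columns contain at most $\epsilon m$ good columns in total.

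Take any other good column $j$. At least $\kappa m$ columns of $\hat T$ lie within $\eta$ of $\hat T_j$. Since step 2 rejected $\hat T_j$, fewer than $\epsilon n$ of its entries have absolute value at most $1-\epsilon$. Hence
$$\|\Pi T_j\|\ge(1-\epsilon)^{3/2}-\eta/4\ge1-2\epsilon.$$
By Pythagoras, $\|T_j-\hat T_j\|^2\le4\epsilon+\eta^2/16\le5\epsilon$. This bounds the fraction of wrong signs in column $j$. $\square$

### 1.2 Condition A2 Holds with High Probability

We use this consequence of the noncommutative Bernstein inequality [23, Theorem 3.2]. Suppose that independent centered vectors in $\mathbb R^k$ have Euclidean norms at most $M$, and that their expected squared norms sum to at most $V$. Then their sum has norm $O(\sqrt{VL}+ML)$, except with probability $(k+1)e^{-L}$.

**Lemma 6.** *Fix a flat $a$ and a tame $g$ before a batch $Y$ is drawn, and put $\xi=Y-\mathbb EY$. Except with probability $O(me^{-L})$:*

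- *(a) $|\langle\xi^\top a,g\rangle|\le\delta$.*
- *(b) $\xi^\top a+v$ is tame whenever $\|v\|_\infty\le2$.*
- *(c) If $\|a\|_1\le1$, then $\|Y^\top a\|_1\le5|J|$, and the opened rows carry at most $2\delta$ of the $\ell_1$ mass of $a$.*

*Proof.* With probability at most $q$, row $Y_i$ has one uniformly placed entry, of size at most $4|J|/q$. Otherwise it is zero. So for any fixed $g'$, the variable $\langle Y_i,g'\rangle$ has size at most $4\|g'\|_\infty/q$ and second moment at most $16\|g'\|^2/q$. Bernstein's inequality gives
$$|\langle\xi^\top a,g'\rangle|=O\big(\sqrt\nu\,\|g'\|+\nu\|g'\|_\infty\big).$$
For $g'=g$, this is $O(\delta^2)$ by (2), proving (a).

Taking $g'=|J|e_j$ for each $j$ gives $\|\xi^\top a\|_\infty=O(1+\nu m)$. Since $\|Y_i\|\le4\sqrt m/q$ and $\mathbb E\|Y_i\|^2\le16m/q$, the vector inequality gives $\|\xi^\top a\|=O(\sqrt{\nu m})$. This proves (b) for large $C_1$.

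For (c), the scalar inequality gives
$$\frac{\|Y^\top a\|_1}{|J|}\le\frac4q\sum_i|a_i|\mathbf 1\{Y_i\ne0\}\le4+O(\sqrt\nu).$$
It also bounds the opened mass by $p+O(\sqrt\nu)\le2\delta$. $\square$

Suppose that the earlier references satisfy **A2**(iii). We apply Lemma 6 to each new batch, conditionally on the past.

- For $Y'$, take $a=K_i$ and let $g$ range over the references and the rows of $R$. For $Y''$, take $a=K_i$ and let $g$ range over the rows of $R$ and the vectors $\xi'^\top K_k$, which are tame by (b). This gives **A2**(i).
- For both batches, take $a=w^*$. This gives **A2**(ii).
- For $Y'''$, take $a=w$ and $g=R_k$. Parts (b) and (c) give the size bounds in **A2**(iii), and rounding toward zero preserves them. Sampling, rounding and previously opened rows contribute at most $\delta$, $2\delta$ and $4\cdot6\delta$ to the error in **A2**(iii).

### 1.3 Condition A3 Holds with High Probability

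Each coin violates **A3**(i) with probability at most $e^{-L}$. The other two parts are harder, because $w^*$ and $b_s$ depend on the batch being tested.

Condition on everything before the batch $Y$ of step 1, and suppose that the earlier references satisfy **A2**(iii). Let $\omega_i$ record whether $Y$ opens row $i$, and what it reveals. The $\omega_i$ are independent. With $B=4\Lambda/q$, we have
$$|y_{s,i}|\le B,\qquad\mathbb E|y_{s,i}|\le20,\qquad\alpha BL^2\le8C_1\delta^4,\tag{4}$$
where the last bound is (2).

The *transcript* is the sequence of heads and tails in step 1. It determines $S$, $K$, the loads and all $h_s$ at every moment. Let $\mathbb P_\omega$ be its law given $\omega$.

**Lemma 7.** *If $\omega$ and $\omega'$ differ in one row, then every function $f$ of the transcript with values in $[0,1]$ satisfies*
$$\mathbb E_\omega f\le e^{\delta^2}\mathbb E_{\omega'}f+2e^{-L}.$$

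*Proof.* Let $k$ be that row. After any given history, the log-odds of the next coin under $\omega$ exceed those under $\omega'$ by some $\Delta$ with
$$|\Delta|\le2(L/\theta)B|K_{ik}|.$$
Once row $k$ leaves $S$, we have $K_{ik}=0$. Its load therefore never exceeds $3\alpha^2$.

Put $\lambda=\theta/(16LB\alpha)$. By (4) and $\theta\ge\delta$, we have $\lambda\ge L/\delta^2$. Along every transcript,
$$|\lambda\Delta|\le\tfrac18\text{ for every coin},\qquad\sum_{\text{heads}}\lambda^2\Delta^2\le\tfrac3{64}.\tag{5}$$

Let $\mathcal L=\ln(\mathbb P_\omega/\mathbb P_{\omega'})$. Consider a coin with heads probability $\pi$ under $\omega$. Its contribution to $\mathcal L$ is
$$\iota=\Delta\mathbf 1_{\rm head}+\ln(1-\pi+\pi e^{-\Delta}).$$
With $t=\lambda\Delta$, the conditional expectation of $\exp(\lambda\iota-3t^2\mathbf 1_{\rm head})$ is
$$(1-\pi+\pi e^{-\Delta})^\lambda(1-\pi+\pi e^{t-3t^2})\le\exp\Big(\pi\big[\lambda(e^{-\Delta}-1)+e^{t-3t^2}-1\big]\Big).$$
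Using $e^u\le1+u+u^2$ for $|u|\le1$, together with $\lambda\ge1$ and $|t|\le1/8$, we get
$$\lambda(e^{-\Delta}-1)\le-t+t^2,\qquad e^{t-3t^2}-1\le t-t^2.$$
The conditional expectation is therefore at most 1.

Multiplying over the coins and using (5) gives $\mathbb E_\omega e^{\lambda\mathcal L}\le e^{9/64}\le2$. Hence $\mathbb P_\omega(\mathcal L>\delta^2)\le2e^{-L}$, which implies the claim. $\square$

**Lemma 8.** *Let $\varphi_i$ be a function of $\omega_i$ with $|\varphi_i|\le B$ and $\mathbb E|\varphi_i|\le20$. Let $b$ be a function of the transcript with $\|b\|_1\le1$ and $\|b\|_\infty\le\alpha$. Then $X=\sum_ib_i(\varphi_i-\mathbb E\varphi_i)$ satisfies*
$$\Pr(|X|\ge\delta)=O(ne^{-L}/\delta).$$

*Proof.* Define the weight $W=\min\{1,e^{2L(X-\delta)/\delta}\}$. For a fixed transcript, changing $\omega_k$ changes $X$ by at most $2\alpha B$. By (4), it changes $W$ by a factor of at most $e^{\delta^2}$.

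Let $f(\omega)$ be either $\mathbb E_\omega[b_k^+W]$ or $\mathbb E_\omega[b_k^-W]$, where $b_k^\pm$ are the positive and negative parts of $b_k$. By Lemma 7,
$$f(\omega)\le e^{2\delta^2}f(\omega')+2e^{-L}$$
whenever $\omega,\omega'$ differ only in row $k$. So the average $\bar f$ of $f$ over $\omega_k$ satisfies $|f-\bar f|\le3\delta^2\bar f+2e^{-L}$. Since $\bar f$ is independent of $\omega_k$,
$$\big|\mathbb E[(\varphi_k-\mathbb E\varphi_k)f]\big|\le40\big(3\delta^2\,\mathbb Ef+2e^{-L}\big).$$
Sum over $k$ and both signs, using $\|b\|_1\le1$ and $120\delta^2\le\delta/2$. This gives
$$\mathbb E[(X-\delta/2)W]\le160ne^{-L}.$$

The integrand is at least $\delta/2$ when $X\ge\delta$, and is nonnegative when $X\ge\delta/2$. When $X=\delta/2-u$ with $u>0$, it equals $-ue^{-2Lu/\delta}e^{-L}\ge-e^{-L}$. Thus
$$\Pr(X\ge\delta)\le2(160n+1)e^{-L}/\delta.$$
Replacing $b$ by $-b$ gives the other tail. $\square$

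Take $\varphi_i=y_{s,i}$, with $b$ as in **A3**(ii). This vector is supported on the initial set $S$, where $\mathbb Ey_{s,i}=\langle R_i,g_s\rangle$. So Lemma 8 gives **A3**(ii).

Next let $\varphi_i$ indicate that $Y$ opens row $i$. Take $b=|w^*|$ if the stage is stuck, and $b=0$ otherwise. Since $p\le\delta$, Lemma 8 gives **A3**(iii).

### 1.4 Proof of Theorem 1

*Proof.* There are at most $5DQ$ batches. The number of opened rows is therefore dominated by a binomial variable of mean $\zeta n/2$. It exceeds $\zeta n$ with probability at most $e^{-\zeta n/6}$.

In step 1 of Algorithm 1, each column of $Y$ has independent entries of variance at most $9m/p$, and $\dim\Phi\le DQ$. Conditionally on the past,
$$\mathbb E\|\hat T_j-\mathbb E\hat T_j\|^2\le\frac{9mDQ}{pn}.$$
While at most $\zeta n$ rows are open, $\|\mathbb E\hat T_j-\Pi T_j\|^2\le\zeta$. By Markov's inequality, **A1** fails with probability at most
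$$e^{-\zeta n/6}+\frac{9mDQ^2}{pn\zeta}\le\frac\epsilon2 .$$

All of $d$, $m$, $DQ$ and $1/\delta$ are at most $n$. Apply Sections 1.2 and 1.3 at each stage, up to the first failure. A union bound shows that **A2** or **A3** fails with probability $O(n^5e^{-L})\le\epsilon/2$. By Lemma 5, the expected fraction of mistakes on the pool is at most $8\epsilon$.

In the real run, the new instance carries no observation, so we output arbitrary labels if its row is opened. Otherwise the real and imagined runs agree. The pool is i.i.d., so the position of the new instance is uniform and independent of the imagined run. Its expected error is therefore at most $8\epsilon+\zeta\le9\epsilon$. Replace $\epsilon$ by $\epsilon/9$.

Finally, consider the running time. The algorithm uses polynomially many Forster decompositions, linear programs and instances of (1). The feasible set of (1) is bounded, and $(\Gamma+\delta I,\ E_0-\delta P'P'')$ satisfies its inequalities with slack at least $\delta$. The ellipsoid method, run inside the affine space defined by the equations, thus finds a feasible point in polynomial time. Bit lengths stay polynomial, because each $K$ is computed from the original features and the references are rounded. The coins can be simulated with exponentially small error. $\square$

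## 2 Proof of Theorem 2

*Proof.* Put $\rho=18m^{1/6}\sqrt{\ell/d}\le1/2$. Let $X$ be a uniform variable on $[-\sqrt3,\sqrt3]$ multiplied by an independent scale. The scale is $\sqrt\rho$ with probability $1-\rho$. Otherwise it takes the value that makes $\mathbb EX^2=1$, which is at most $\rho^{-1/2}$.

Draw $u\in\{\pm d^{-1/2}\}^d$ and $v\in\{\pm1\}^m$ uniformly, and put $Z=uv^\top$. Under $\mathcal D$, the coordinate $u^\top x$ is distributed as $X$, and the component orthogonal to $u$ is an independent standard Gaussian.

Let $h_k$ now denote the orthonormal Hermite polynomials, and put $a_k=\mathbb Eh_k(|X|)$. Then $|a_1|\le2\sqrt\rho$ and $a_2=0$. The three-term recurrence gives $|h_k(t)|\le(1+|t|)^k$, so $|a_k|\le\rho(3/\sqrt\rho)^k+3^k$. Consequently,
$$a_k^2\le4\rho^2(9/\rho)^k\qquad(k\ge1).$$

Given $(u,v)$, the pair $(j,t)$ is uniform, as it is under $\mathbb Q$. Given also $(j,t)$, the coordinate $u^\top x$ is distributed as $tv_j|X|$. Let $(u',v')$ be an independent copy of $(u,v)$, and put $\beta=u^\top u'$ and $\chi=v^\top v'/m$. The degree-$k$ Hermite coefficient vectors of the two conditional laws of $x$ have inner product $a_k^2(v_jv'_j\beta)^k$.

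Averaging over $j$ and applying Parseval's identity, we find that $\sup_f(\mathbb E_{\mathbb P}f)^2/\mathbb E_{\mathbb Q}f^2$ is the expectation of the terms of degree at most $\ell$ in $\beta$ in
$$\Big(1+\chi\sum_{k\text{ odd}}a_k^2\beta^k+\sum_{k\ge4\text{ even}}a_k^2\beta^k\Big)^N.$$
Each such term is a nonnegative multiple of $\beta^a\chi^b$ with $a,b\le\ell$. By independence and Khintchine's inequality,
$$\mathbb E|\beta^a\chi^b|\le(\ell/d)^{a/2}(\ell/m)^{b/2}.$$

Put $y=9\sqrt{\ell/d}/\rho=m^{-1/6}/2$. Summing the two geometric series bounds the supremum by $(1+\psi)^N$, where
$$\psi=6\rho^2\big(y\sqrt{\ell/m}+y^4\big)\le\frac{1100\,\ell^{3/2}}{d\,m^{1/3}}.$$
The theorem follows from $1+\psi\le e^\psi$. $\square$
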